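# Fair Principal Component Analysis with Arbitrary Targets and a Few Extra Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimization landscape of Fair Principal Component Analysis (FPCA) with no assumptions on the data. The worst case objective has arbitrarily bad local maxima at every rank. We therefore pass to its smoothing, the $\alpha$-fair mean, which is Nash welfare at $\alpha=1$ and tends to the worst case as $\alpha\to\infty$. We prove a sharp threshold: on all instances, every local maximum at rank $r+s$ is at least as good as the global maximum at rank $r$ if and only if $s\ge2\alpha$. The threshold does not depend on the number of groups $n$, the rank, the dimension or the conditioning. It follows that local search approximates worst case FPCA within $1-O(\sqrt{\log n/r})$. We then determine how many extra dimensions any efficient algorithm needs. Unless P = NP, the answer is exactly $\max\{1,2\alpha-2\}$ for every positive integer $\alpha$. In particular, one extra dimension suffices for the Nash welfare of any number of groups, where the previous bound was about $\sqrt{2n}$.

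**Index Terms.** PCA, fairness, non-convex landscape, overparameterization, Nash welfare, SDP.

## I. Introduction

Principal Component Analysis (PCA) is the standard example of a non-convex problem that local search solves. It favors directions with large total energy, and may leave some targets, or some populations, poorly represented. Fair PCA (FPCA) instead maximizes the energy of the worst served one, which makes the problem NP-hard. Practitioners still attack it with local methods, and often succeed. The goal of this paper is to find out when such methods can be trusted on arbitrary data.

With a single filter, FPCA is multicast beamforming [4]. In machine learning, Samadi et al. [2] showed that two groups can be served optimally at the price of one extra dimension. Tantipongpipat et al. [3] treated $n$ groups and general concave welfare functions, with the worst case and Nash welfare as the main examples. They showed that a semidefinite relaxation (SDR) can be rounded without loss using about $\sqrt{2n}$ extra dimensions. Randomized rank reduction [5] has a milder dependence on $n$, but does not return a projection. Nash welfare at rank one was studied in [6].

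Much less is known about local methods. Zalcberg and Wiesel [1] proved that FPCA has no bad local optima when the targets are orthogonal vectors, under a non-degeneracy condition. They left open the analysis of non-orthogonal targets and of blocks of targets, and suggested smoothing the objective by an $L_{2,p}$ norm or by log-sum-exp. Later works give convergence to stationary points [7], a hidden convexity for two groups [8], and tightness of SDR under an eigengap [9]. We know of no global guarantee for local optima on general data.

The main contribution of this paper is the exact worst case quality of the local optima of smoothed FPCA, for arbitrary targets and blocks. With smoothing parameter $\alpha$, every local maximizer at rank $m$ is at least as good as SDR at rank $m-2\alpha$. The loss of $2\alpha$ dimensions cannot be improved, for any $\alpha$ or any rank. Our second contribution concerns general algorithms. By running local search on a modified objective, we match SDR with one extra dimension for $\alpha\le1$, and with $\max\{2,\lceil2\alpha\rceil-2\}$ otherwise. For integer $\alpha$ we show that doing so with fewer dimensions is NP-hard. The price of fairness is thus set by the degree of fairness demanded, whatever the number of groups.

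### Notations

Matrices are uppercase letters, $\langle A,B\rangle=\operatorname{Tr}(A^TB)$, and $\|\cdot\|$ is the Euclidean or spectral norm. The set of $d\times d$ orthogonal projections of rank $m$ is $\mathcal P_m$, and $P^\perp=I-P$. We assume $m<d$, since otherwise $P=I$ is optimal. For real $t>0$ we write $\mathcal F_t=\{Q:0\preceq Q\preceq I,\ \operatorname{Tr}Q\le t\}$. Logarithms are natural.

## II. Problem formulation

We are given nonzero positive semidefinite matrices $A_1,\dots,A_n\in\mathbb R^{d\times d}$. In filter design $A_i=x_ix_i^T$ for a target $x_i$. In the block case $A_i=X_iX_i^T$, where $X_i$ holds the samples of group $i$. The energy of group $i$ under a projection $P$ is
$$f_i(P)=\langle A_i,P\rangle .$$
Fix positive weights $w_i$ with sum one, which are uniform unless stated otherwise. For $\alpha>0$, the $\alpha$-fair mean [10] of the energies is
$$W_\alpha(P)=\Big(\sum_i w_if_i(P)^{1-\alpha}\Big)^{1/(1-\alpha)} .$$
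The limit $\alpha\to0$ is PCA. The limit $W_1=\prod_if_i^{w_i}$ is Nash welfare, $W_2$ is the harmonic mean, and $W_\infty=\min_if_i$ is the FPCA objective. For uniform weights and $\alpha>1$,
$$n^{-1/(\alpha-1)}W_\alpha\le W_\infty\le W_\alpha. \tag{1}$$
The problem and its relaxation are
$$\mathrm{OPT}_\alpha(r)=\max_{P\in\mathcal P_r}W_\alpha(P),\qquad \mathrm{SDR}_\alpha(t)=\max_{Q\in\mathcal F_t}W_\alpha(Q).$$
The function $W_\alpha$ is concave, nondecreasing and homogeneous of degree one on the positive semidefinite cone. Hence SDR is a convex problem, and $\mathrm{SDR}_\alpha(r)\ge\mathrm{OPT}_\alpha(r)$.

To describe the landscape, let $Z$ satisfy $Z=P^\perp ZP$ and consider the geodesic
$$P_Z(\theta)=e^{\theta(Z-Z^T)}Pe^{-\theta(Z-Z^T)}.$$
Along this curve, at $\theta=0$,
$$f_i'=2\langle A_i,Z\rangle,\qquad f_i''=2\langle A_i,ZZ^T-Z^TZ\rangle. \tag{2}$$
For a function $F$ on $\mathcal P_m$, we denote the first two derivatives of $F(P_Z(\theta))$ at zero by $F'_Z$ and $F''_Z$. A point $P$ is *second order critical* for $F$ if $F'_Z=0$ and $F''_Z\le0$ for all $Z$. For $W_\alpha$ we also require $f_i(P)>0$ for all $i$.

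## III. Algorithm

Our guarantees apply to any method that finds second order critical points. In this section we give a simple one that uses only plane rotations.

Let $F=\log W_\alpha$. Its gradient is a reweighted covariance matrix,
$$M=\sum_i\frac{\pi_i}{f_i}A_i,\qquad \pi_i=\frac{w_if_i^{1-\alpha}}{\sum_jw_jf_j^{1-\alpha}},$$
and $\langle M,P\rangle=1$. Concavity and homogeneity give the certificate
$$W_\alpha(Q)\le W_\alpha(P)\,\langle M,Q\rangle\qquad\text{for all }Q\succeq0. \tag{3}$$

Let $u_1,\dots,u_m$ be orthonormal eigenvectors of $M$ compressed to $\operatorname{Im}P$. Let $v_0$ be a leading unit eigenvector of $M$ compressed to $\ker P$. Let $v_j$ be the unit vector along $P^\perp Mu_j$, or $v_0$ if that vector is zero. The direction $Z=vu^T$ rotates $u$ towards $v$. We call $P$ *$\delta$-critical* if
$$F'_{v_ju_j^T}\le\delta\quad\text{and}\quad F''_{v_0u_j^T}\le\delta\qquad\text{for all }j\le m .$$

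> **Algorithm 1: $\alpha$-fair PCA via rotations**
>
> **Input:** $\{A_i\}$, weights, $\alpha$, rank $m$, tolerance $\delta$, step $\theta$.
>
> 1. Start from any $P\in\mathcal P_m$.
> 2. Compute $u_1,\dots,u_m$ and $v_0,\dots,v_m$.
> 3. Let $\hat P$ maximize $F$ among the $3m$ points $P_{v_ju_j^T}(\theta)$ and $P_{v_0u_j^T}(\pm\theta)$.
> 4. If $F(\hat P)\ge F(P)+\delta\theta^2/3$, set $P\leftarrow\hat P$ and go to step 2. Otherwise return $P$.

**Proposition 1.** *Suppose that $\|A_i\|\le L$ and $f_i\ge L/\rho$ on $\mathcal P_m$, with $\rho\ge1$. Let $0<\delta\le1$, $K=36(\alpha+2)^2\rho^{3/2}$ and $\theta=\delta/K$. Then Algorithm 1 returns a $\delta$-critical point after at most $3K^2\delta^{-3}\log(m\rho)$ updates.*

*Proof.* See Appendix A. ∎

Replacing $A_i$ by $A_i+\eta I$ enforces the hypothesis with $\rho=1+L/\eta$. With $N\ge m$ data vectors, an iteration costs $O(Ndm)$ operations and one leading eigenvector computation. The matrix $M$ need not be formed. As usual, we ignore rounding errors in eigendecompositions.

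**Relation to other work on low rank landscapes.** Generic guarantees for factorized semidefinite programs require a rank of order $\sqrt n$ [11]. Guarantees for strongly convex costs multiply the rank by a factor that depends on the condition number [12]. Neither covers the constraint $Q\preceq I$. We use the known device of summing second order conditions over a family of directions. It was applied to Max-Cut in [13], to synchronization in [14], where two extra dimensions also appear, and to phase retrieval in [15]. Here SDR may have no low rank solution at all, and we nevertheless reach its exact value.

## IV. Analysis: arbitrary targets

In this section we determine the quality of the local maximizers of $W_\alpha$. We make no assumption on $\{A_i\}$.

**Proposition 2.** *Let $0<\alpha<\infty$ and $m>2\alpha$, with any weights. Every local maximizer of $W_\alpha$ on $\mathcal P_m$, and more generally every second order critical point $P$, satisfies*
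$$W_\alpha(P)\ \ge\ \mathrm{SDR}_\alpha(m-2\alpha)\ \ge\ \min\Big\{1,\frac{m-2\alpha}{r}\Big\}\,\mathrm{SDR}_\alpha(r)$$
*for every $r$. In particular, $W_\alpha(P)\ge\mathrm{OPT}_\alpha(r)$ whenever $m\ge r+2\alpha$.*

*Proof.* We rely on two lemmas, which are proved in Appendix B.

**Lemma 1.** *At a local maximizer of $W_\alpha$, all the energies $f_i$ are positive.*

**Lemma 2.** *Let $m>2\alpha$ and $0\le\delta\le1$. If $P\in\mathcal P_m$ is $\delta$-critical, then $\langle M,Q\rangle\le1+2m\delta$ for all $Q\in\mathcal F_{m-2\alpha}$.*

The idea behind Lemma 2 is as follows. Rotate each of $k$ weak directions of $P$, separately, towards the best missing direction $v_0$. The gain from $v_0$ is collected $k$ times. The penalties for creating inequality add up to at most $2\alpha$ times that gain, because the $k$ directions share the energy of each group.

By Lemma 1, a local maximizer is second order critical. Such points are $0$-critical, so Lemma 2 and (3) give the first inequality. The second follows by scaling an optimal $Q\in\mathcal F_r$. ∎

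For Nash welfare, Lemma 2 has a direct meaning. Every local maximizer $P$ of rank $r+2$ is proportionally fair against every projection $Q$ of rank $r$:
$$\frac1n\sum_i\frac{f_i(Q)}{f_i(P)}\le1 .$$

The next result shows that Proposition 2 is exact, and that smoothing cannot be dispensed with.

**Proposition 3.** *Let $m,r\ge1$ and $\gamma>0$. There are $2mr$ vector targets in $\mathbb R^{m+r}$ and a point $P_0\in\mathcal P_m$ such that $W_\alpha(P_0)\le\mathrm{OPT}_\alpha(r)/\gamma$ for every $\alpha$, and:*

1. *$P_0$ is a strict local maximizer of $W_\alpha$ whenever $\gamma(m-2\alpha)<r$;*
2. *$P_0$ is a strict local maximizer of $W_\infty$ for every $\gamma$.*

*Proof.* Take the targets $(e_j,\pm\sqrt\gamma\,e_l)$ for $j\le m$ and $l\le r$. Let $P_0$ project onto the first $m$ coordinates. All energies equal $1$ at $P_0$, and all equal $\gamma$ at $P_0^\perp\in\mathcal P_r$.

Identify a direction $Z$ with an $r\times m$ matrix. By (2), $f'=\pm2\sqrt\gamma Z_{lj}$ and $f''=2(\gamma\|Z^Te_l\|^2-\|Ze_j\|^2)$. Averaging over the targets gives $F'_Z=0$ and
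$$F''_Z=\frac1n\sum_i\big(f_i''-\alpha f_i'^2\big)=\frac{2\|Z\|_F^2}{mr}\big(\gamma(m-2\alpha)-r\big).$$
This proves the first claim. The second holds because $\min_if_i'=-2\sqrt\gamma\max_{l,j}|Z_{lj}|$, so $W_\infty$ decreases linearly in every direction. ∎

Consequently, the infimum of $W_\alpha(P)/\mathrm{OPT}_\alpha(r)$ over all instances and all local maximizers $P\in\mathcal P_m$ is exactly
$$\min\Big\{1,\ \frac{\max\{m-2\alpha,0\}}{r}\Big\}.$$
It equals one if and only if $m\ge r+2\alpha$.

We now return to the worst case objective.

**Corollary 1.** *Let $P\in\mathcal P_m$ be second order critical for $W_\alpha$, and let $n\ge2$.*

1. *If $m=r$ and $\alpha=1+\sqrt{(r\log n)/2}$, then*
$$\min_if_i(P)\ge\Big(1-\frac2r-\sqrt{\frac{8\log n}{r}}\Big)\mathrm{SDR}_\infty(r).$$
2. *If $\alpha=1+(\log n)/\epsilon$ and $m=r+\lceil2\alpha\rceil$, then $\min_if_i(P)\ge(1-\epsilon)\,\mathrm{SDR}_\infty(r)$.*

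*Proof.* Combine (1), Proposition 2 and $e^{-x}\ge1-x$. The first claim is trivial if $r\le2\alpha$. ∎

Thus local search is near optimal once $r\gg\log n$, whereas the rounding in [3] requires $r\gg\sqrt n$.

Algorithm 1 attains both factors up to an additional loss of $\epsilon\in(0,1)$. Let $\sigma$ be a positive lower bound on $\mathrm{SDR}_\infty(r)$, for example $\min_i\|A_i\|/n$. Run the algorithm on $A_i+\eta I$ with $\eta=\epsilon\sigma/(2m)$ and $\delta=\epsilon/(4m)$, and apply Lemma 2. The number of updates is polynomial in $m$, $\alpha$, $1/\epsilon$ and $L/\sigma$, and does not depend on $d$.

The same argument handles log-sum-exp smoothing. This version allows offsets, and so includes the reconstruction error and the marginal loss of [2].

**Corollary 2.** *Let $\|A_i\|\le L$, $c_i\in\mathbb R$, $s\ge1$ and $T=2L/s$. Every second order critical point $P\in\mathcal P_{r+s}$ of $G=-T\log\sum_ie^{-(f_i-c_i)/T}$ satisfies*
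$$\min_i\big(f_i(P)-c_i\big)\ \ge\ \max_{Q\in\mathcal F_r}\min_i\big(f_i(Q)-c_i\big)-\frac{2L\log n}{s}.$$

*Proof.* See Appendix B. ∎

## V. Analysis: the number of extra dimensions

Local search on $W_\alpha$ needs exactly $\lceil2\alpha\rceil$ extra dimensions. We now ask how much better any algorithm can do. Define
$$s_\alpha=\begin{cases}1,&0<\alpha\le1,\\ \max\{2,\lceil2\alpha\rceil-2\},&\alpha>1.\end{cases}$$

**Proposition 4.** *For every instance and every $r$,*
$$\mathrm{OPT}_\alpha(r+s_\alpha)\ge\mathrm{SDR}_\alpha(r).$$
*For fixed $\alpha$, a projection of rank $r+s_\alpha$ with value at least $(1-\epsilon)\mathrm{SDR}_\alpha(r)$ can be found in time polynomial in the input size and $1/\epsilon$.*

*Proof.* By monotonicity and continuity, it suffices to match any $Q\in\mathcal F_r$ with $\operatorname{Tr}Q=r$ and all $q_i=f_i(Q)$ positive. The ratio $W_\alpha(P)/W_\alpha(Q)$ is the $\alpha$-fair mean of the numbers $f_i(P)/q_i$, with weights proportional to $w_iq_i^{1-\alpha}$. After rescaling $A_i$ and changing the weights, we may therefore assume
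$$Q\in\mathcal F_r,\qquad \operatorname{Tr}Q=r,\qquad f_i(Q)=1\ \text{ for all }i. \tag{4}$$
We seek $P$ with $W_\alpha(P)\ge1$. As in non-oblivious local search [16], we find it by maximizing a different function.

Let $\alpha>1$ and $p=\max\{1,\alpha-1\}$, so that $m=r+s_\alpha\ge r+2p$. Let $P\in\mathcal P_m$ be $\delta$-critical for $W_p$. Lemma 2 and then Jensen's inequality give
$$\sum_iw_if_i^{-p}\le(1+2m\delta)\sum_iw_if_i^{1-p}\le(1+2m\delta)\Big(\sum_iw_if_i^{-p}\Big)^{1-1/p}.$$
Since $W_\alpha$ is nonincreasing in $\alpha$,
$$W_\alpha(P)\ge W_{p+1}(P)\ge(1+2m\delta)^{-1}. \tag{5}$$
A maximizer of $W_p$ has $\delta=0$, which proves the claim.

For $\alpha\le1$ it suffices to treat $\alpha=1$. Define
$$h(y)=\begin{cases}\big(y(1+y)/2\big)^{1/3},&y\le1,\\ \big((1+y^{1/3})/2\big)^3,&y\ge1,\end{cases}\qquad g(y)=\begin{cases}(1-y)/h(y),&y\le1,\\ -\log y,&y\ge1,\end{cases}$$
and the potential
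$$\Psi(P)=\sum_iw_i\,\psi(f_i(P)),\qquad \psi(y)=\int_0^y\frac{dz}{h(z)} .$$
The two formulas for $h$ are classical lower and upper bounds on the logarithmic mean [18], [19]. The lower bound states that $(y(1+y)/2)^{1/3}\le(y-1)/\log y$ for $y>0$. Hence $g(y)\ge-\log y$ for all $y>0$. The main step is the following lemma, proved in Appendix C.

**Lemma 3.** *Assume (4), and let $P\in\mathcal P_{r+1}$ have positive energies. Put*
$$B=P-PQP,\qquad S=P^\perp QP^\perp,\qquad C=P^\perp QP,\qquad\tau=\operatorname{Tr}S,$$
*and consider the directions $Z_{jl}=S^{1/2}e_je_l^TB^{1/2}$ and $Y=\tau C+\frac16CQP$. Then*
$$\Psi'_Y+\frac12\sum_{j,l=1}^d\Psi''_{Z_{jl}}+\frac1{12}\Psi''_C\ \ge\ \Big(\tau+\frac16\Big)\sum_iw_i\,g(f_i(P)). \tag{6}$$

Let $P$ maximize $\Psi$ on $\mathcal P_{r+1}$. Since $\psi(y)$ is of order $y^{2/3}$ near zero, the proof of Lemma 1 shows that all energies are positive. The left side of (6) is then nonpositive. Thus $\sum_iw_i\log f_i(P)\ge0$, that is, $W_1(P)\ge1$.

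The running time is established in Appendix D. ∎

**Proposition 5.** *Fix $\alpha\ge1$ and an integer $s\ge0$. Consider vector targets and $r=1$.*

1. *Unless P = NP, no algorithm finds $P\in\mathcal P_1$ with $W_\alpha(P)\ge(1-\epsilon)\mathrm{OPT}_\alpha(1)$ in time polynomial in the input size and $1/\epsilon$.*
2. *If $s\le2\alpha-3$, then for every constant $c>0$ it is NP-hard to find $P\in\mathcal P_{1+s}$ with $W_\alpha(P)\ge c\,\mathrm{OPT}_\alpha(1)$.*

*Proof.* See Appendix E. ∎

**Corollary 3.** *Assume P ≠ NP. Let $s^*(\alpha)$ be the least $s$ such that, for all $r$ and $\epsilon$, a projection of rank $r+s$ and value $(1-\epsilon)\mathrm{OPT}_\alpha(r)$ can be found in time polynomial in the input size and $1/\epsilon$. Then*
$$s^*(1)=1,\qquad s^*(\alpha)=2\alpha-2\quad\text{for }\alpha=2,\tfrac52,3,\tfrac72,\dots$$
*For all other $\alpha>1$, we have $s^*(\alpha)\in\{s_\alpha-1,s_\alpha\}$.*

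At $\alpha=2,\frac52,3,\dots$ the transition is abrupt. With $2\alpha-2$ extra dimensions the optimum can be matched, and with one fewer no constant fraction of it can be guaranteed efficiently.

## VI. Conclusion

We showed that local search on smoothed FPCA loses exactly $2\alpha$ dimensions in the worst case, for arbitrary targets and blocks. For integer $\alpha$, the best polynomial time algorithm saves at most two of them. For Nash welfare, a single extra dimension serves any number of groups.

Our guarantees compare a solution of rank $m$ with the optimum at a smaller rank. They do not assert global optimality at rank $m$. The iteration bound in Proposition 1 is crude, and we have not evaluated Algorithm 1 numerically. A near-linear running time without dependence on $\rho$ remains open, as does the gap of one dimension in Corollary 3 for the remaining values of $\alpha$.

## Appendix A: Proof of Proposition 1

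Along a rotation of $u$ towards $v$,
$$f_i(\theta)=f_i+\sin(2\theta)\,u^TA_iv+\sin^2(\theta)\,(v^TA_iv-u^TA_iu).$$
Every point of this curve is the start of a rotation of the same form. Hence, at every $\theta$, we have $|f_i'|\le2\sqrt{Lf_i}$, $|f_i''|\le2L$ and $f_i'''=-4f_i'$. For $\ell_i=\log f_i$ this gives
$$|\ell_i'|\le2\rho^{1/2},\qquad|\ell_i''|\le6\rho,\qquad|\ell_i'''|\le36\rho^{3/2}.$$
Write $p=\alpha-1$ and take expectations over $i\sim\pi$. Then $F'=\mathbb E\ell'$ and
$$F''=\mathbb E\ell''-p\operatorname{Var}\ell',\qquad F'''=\mathbb E\ell'''-3p\operatorname{Cov}(\ell',\ell'')+p^2\,\mathbb E(\ell'-\mathbb E\ell')^3. \tag{7}$$
Thus $|F''|\le K$ and $|F'''|\le K$.

If a tested first derivative exceeds $\delta$, the step gains at least $\delta\theta-K\theta^2/2=\delta\theta/2$. If a tested second derivative exceeds $\delta$, the better of the two signs gains at least $\delta\theta^2/2-K\theta^3/6=\delta\theta^2/3$. So the algorithm stops only at $\delta$-critical points. Each update gains at least $\delta^3/(3K^2)$, and $F$ stays between $\log(L/\rho)$ and $\log(mL)$. ∎

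## Appendix B: Proofs of Lemmas 1 and 2 and Corollary 2

**Lemma 1.** Suppose that $f_i(P)=0$. If $\alpha\ge1$, then $W_\alpha(P)=0$, while $W_\alpha$ is positive on a dense subset of $\mathcal P_m$. So $P$ is not a local maximizer.

If $\alpha<1$, choose a unit vector $v\in\ker P$ with $v^TA_iv>0$, and rotate any unit vector $u\in\operatorname{Im}P$ towards it. The term $f_i^{1-\alpha}$ gains order $|\theta|^{2-2\alpha}$. Other vanishing terms cannot decrease. The remaining terms are smooth, and their average over $\pm\theta$ changes by $O(\theta^2)$. So one of the two signs improves the objective for all small $\theta\neq0$. ∎

**Lemma 2.** Put $\mu_j=u_j^TMu_j$ and $\nu=v_0^TMv_0\ge0$, so that $\sum_j\mu_j=1$. By (2), the first order test says $2\|P^\perp Mu_j\|\le\delta$. In particular, $|F'_Z|\le\delta$ for $Z=v_0u_j^T$. For this $Z$, (2) and (7) give
$$F''_Z=2(\nu-\mu_j)-4\alpha\sum_i\frac{\pi_i}{f_i^2}(u_j^TA_iv_0)^2+(\alpha-1)(F'_Z)^2.$$
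The last term is at least $-\delta$, and $F''_Z\le\delta$. Therefore
$$\nu-\mu_j\le2\alpha\sum_i\frac{\pi_i}{f_i^2}(u_j^TA_iv_0)^2+\delta. \tag{8}$$
By the Cauchy–Schwarz inequality for the form $A_i$,
$$\sum_{j=1}^m(u_j^TA_iv_0)^2\le\sum_{j=1}^m(u_j^TA_iu_j)(v_0^TA_iv_0)=f_i\cdot v_0^TA_iv_0. \tag{9}$$
Let $J=\{j:\mu_j\le\nu\}$ and $k=|J|$. Summing (8) over $J$ and using (9) gives
$$(k-2\alpha)\nu\le\sum_{j\in J}\mu_j+m\delta.$$

Let $M_0=PMP+P^\perp MP^\perp$. Its eigenvalues above $\nu$ are exactly the $\mu_j$ with $j\notin J$. For $Q\in\mathcal F_{m-2\alpha}$ we obtain
$$\begin{aligned}\langle M_0,Q\rangle&=\nu\operatorname{Tr}Q+\langle M_0-\nu I,Q\rangle\\&\le(m-2\alpha)\nu+\sum_{j\notin J}(\mu_j-\nu)\\&=(k-2\alpha)\nu+\sum_{j\notin J}\mu_j\ \le\ 1+m\delta.\end{aligned}$$
Finally, $\|M-M_0\|_F\le\delta\sqrt{m/2}$ and $\|Q\|_F\le\sqrt m$, so $\langle M-M_0,Q\rangle\le m\delta$. ∎

**Corollary 2.** The gradient of $G$ is $M=\sum_i\pi_iA_i$, where the probabilities $\pi_i$ are proportional to $e^{-(f_i-c_i)/T}$. At a second order critical point $M=M_0$, and (8) becomes
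$$\nu-\mu_j\le\frac2T\sum_i\pi_i(u_j^TA_iv_0)^2.$$
In place of (9), use $\sum_j(u_j^TA_iv_0)^2\le\|A_iv_0\|^2\le L\,v_0^TA_iv_0$. This gives $(k-s)\nu\le\sum_{j\in J}\mu_j$. As above, $\langle M,Q\rangle\le\langle M,P\rangle$ for all $Q\in\mathcal F_r$, so $G(P)\ge G(Q)$ by concavity. The claim follows from $G\le\min_i(f_i-c_i)\le G+T\log n$. ∎

## Appendix C: Proof of Lemma 3

The function $\psi$ is concave and twice continuously differentiable on $(0,\infty)$. Both sides of (6) are linear in the weights, so we treat a single matrix $A$.

**Normalization.** Let $y=\langle A,P\rangle$ and write $A=yXX^T$, so that $\|PX\|_F=1$. Define
$$a=\|Q^{1/2}P^\perp X\|_F^2,\qquad t=\|Q^{1/2}PX\|_F,\qquad b=1-t^2,\qquad c=\langle XX^T,C\rangle,$$
and $q=\|Q^{1/2}X\|_F^2=1/y$. Then $a=\langle XX^T,S\rangle$, $b=\langle XX^T,B\rangle\ge0$, and
$$q=a+2c+t^2,\qquad c^2\le at^2,\qquad|\sqrt q-\sqrt a|\le t. \tag{10}$$
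Define $H$ and $\lambda$ by $y\psi'(y)=1/H$ and $-2y\psi''(y)/\psi'(y)=1+\lambda$. With $k=q^{1/3}$,
$$H=\Big(\frac{q(1+q)}2\Big)^{1/3},\quad\lambda=\frac{1-q}{3(1+q)}\qquad(q\ge1),$$
$$H=\Big(\frac{1+k}2\Big)^3,\quad\lambda=\frac{1-k}{1+k}\qquad(q\le1).$$

**Reduction to a scalar inequality.** Since $\operatorname{Tr}P-\operatorname{Tr}Q=1$, we have $\operatorname{Tr}B=\tau+1$. Therefore
$$\sum_{j,l}Z_{jl}Z_{jl}^T=(\tau+1)S,\qquad\sum_{j,l}Z_{jl}^TZ_{jl}=\tau B,$$
$$\sum_{j,l}\langle XX^T,Z_{jl}\rangle^2=\|S^{1/2}XX^TB^{1/2}\|_F^2\le ab.$$
By (2) and the chain rule, the left side of (6) is at least $(D-(1+\lambda)V)/H$, where $V=ab+c^2/6$ and
$$\begin{aligned}D&=(\tau+1)a-\tau b+2\tau c+\tfrac16\big(\|C^TX\|_F^2-\|CX\|_F^2+2\langle C^TX,PQPX\rangle\big)\\&=\tau(q-1)+a+\tfrac16\big(\|PQX\|_F^2-\|QPX\|_F^2\big).\end{aligned}$$
The second line uses $PQ=C^T+PQP$ and $QP=C+PQP$.

We have $\|PQX\|_F^2\ge\langle PQX,PX\rangle^2=(c+t^2)^2$. Also $\|QPX\|_F^2\le t^2$, because $Q^2\preceq Q$. Together with (10), these give
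$$\begin{aligned}D-V&\ge\tau(q-1)+at^2+\tfrac16t^2(q-a-1)\\&=\big(\tau+\tfrac16\big)(q-1)+\tfrac16\big(5at^2-b(q-1)\big).\end{aligned}$$
Put $\Delta=q-1-Hg(y)$. Since $\tau\ge0$, it suffices to prove that $\Delta\ge0$ and
$$\Delta+5at^2-b(q-1)-6\lambda V\ge0. \tag{11}$$

**The case $q\ge1$.** Here $\Delta=0$, $\lambda\le0$ and $V\ge ab$. So (11) follows from
$$5at^2\ge\frac{b(q-1)(q+1-2a)}{q+1}. \tag{12}$$
By (10) and Cauchy–Schwarz, $bq\le b(\sqrt a+t)^2\le(a+b)(b+t^2)=a+b$. Thus $a\ge b(q-1)$, which proves (12) when $t^2\ge1/5$.

Otherwise $t<1/2$, and (10) gives $\sqrt q\le2\sqrt a$. Then
$$(q-1)(q+1-2a)=(q-a)^2-(a-1)^2\le t^2(\sqrt q+\sqrt a)^2\le9at^2.$$
Since $b/(q+1)\le1/2$, inequality (12) follows.

**The case $q<1$.** Now $0<\lambda<1$. We have $H=(1+\lambda)^{-3}$, $\log(1/q)=6\operatorname{artanh}\lambda$ and $1-q=(6\lambda+2\lambda^3)H$. The power series of $\operatorname{artanh}$ and the AM–GM inequality give
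$$\Delta=H\log(1/q)-(1-q)\ge6H\Big(\frac{\lambda^5}5+\frac{\lambda^7}7\Big)\ge2H\lambda^6.$$
Hence
$$\frac\Delta\lambda\ge\frac{(1-k)^5}{4(1+k)^2}\ge\frac{(1-k)^7}4. \tag{13}$$

Write $t^2=(1-k)z$. Since $6V\le a(6-5t^2)$, the left side of (11) is at least
$$\Delta+b(1-q)-\lambda a(6-10z).$$
This is nonnegative if $z\ge3/5$. Otherwise we use
$$a\le(\sqrt q+t)^2\le\frac qk+\frac{t^2}{1-k}=k^2+z.$$
After dividing by $\lambda$ and applying (13), it remains to show that $10z^2-\beta_1z+\beta_0\ge0$ for $z\ge0$, where
$$\beta_1=7+k-10k^2-k^3-k^4,\qquad\beta_0=(1-k)(1+3k-k^2)+\tfrac14(1-k)^7.$$
Clearly $\beta_0\ge0$ and $\beta_1\le7.025$. Moreover,
$$5.6\beta_0-\beta_1=k(10.2-12.4k+6.6k^2)+k^4-1.4+1.4(1-k)^7\ \ge\ 0,$$
as we check in two ranges.

- For $k\ge0.4$, the quadratic in parentheses exceeds $4$, so the first term exceeds $1.4$.
- For $k\le0.4$, Taylor's theorem gives $(1-k)^7\ge1-7k+21k^2-35k^3$. The expression is then at least $0.4k+k^2(17-42.4k)\ge0$.

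Thus either $\beta_1\le0$, or $\beta_1^2\le7.025\cdot5.6\,\beta_0\le40\beta_0$. In both cases the quadratic in $z$ is nonnegative for $z\ge0$. ∎

## Appendix D: Running time in Proposition 4

Let $\epsilon\le1/2$ and $m=r+s_\alpha$. Solve the convex relaxation within a factor $1-\epsilon$, with $\operatorname{Tr}Q=r$. Replace $Q$ by $(1-\epsilon)Q+\epsilon(r/d)I$, which loses at most another factor $1-\epsilon$. After the normalization (4), we then have $\|A_i\|\le L:=d/\epsilon$. Set
$$\Lambda=\log(mL),\qquad y_0=\Big(\frac{\epsilon}{n(2+\Lambda)}\Big)^3,\qquad\eta=\frac{\epsilon y_0}m,$$
and work with
$$\tilde A_i=(1-\eta)A_i+\frac\eta rI,\qquad\tilde w_i=(1-\epsilon)w_i+\frac\epsilon n.$$
Condition (4) still holds, and $\eta\le\tilde f_i\le mL$ on $\mathcal P_m$. Whenever $\tilde f_i\ge y_0$, we have $f_i\ge\tilde f_i-m\eta\ge(1-\epsilon)\tilde f_i$.

For $\alpha>1$, run Algorithm 1 with parameter $p$, $\rho=L/\eta$ and $\delta=\epsilon/(2m)$. It takes polynomial time by Proposition 1. By (5), its output satisfies $\sum_i\tilde w_i\tilde f_i^{-p}\le(1+\epsilon)^p$. This forces $\tilde f_i\ge\epsilon/(2n)\ge y_0$. Since $w_i\le\tilde w_i/(1-\epsilon)$, we obtain $W_\alpha(P)\ge1-O(\epsilon)$.

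For $\alpha\le1$, run local search on $\Psi$ along the $d^2+2$ directions of Lemma 3, whose norms are at most $m$. On $[\eta,mL]$, the functions $\psi$, $\psi'$ and $\psi''$ are bounded and Lipschitz with polynomial constants. As long as $\sum_i\tilde w_ig(\tilde f_i)>\epsilon$, one of the derivatives in (6) exceeds $\epsilon/(6(d^2+2))$. As in Appendix A, a step of inverse polynomial length then increases $\Psi$ by an inverse polynomial amount. So after polynomially many steps,
$$\sum_i\tilde w_i\,g(\tilde f_i)\le\epsilon.$$
We have $g(\tilde f_i)\ge-\Lambda$ for every $i$, and $g(y)\ge y^{-1/3}-1$ for $y\le1$. Since $\tilde w_i\ge\epsilon/n$, this again forces $\tilde f_i\ge y_0$. Finally,
$$(1-\epsilon)\sum_iw_i\log\tilde f_i\ge\sum_i\tilde w_i\log\tilde f_i-\epsilon\Lambda\ge-\epsilon(1+\Lambda).$$
Hence $W_\alpha(P)\ge W_1(P)\ge1-O(\epsilon(1+\Lambda))$. Rescaling $\epsilon$ completes the proof. ∎

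## Appendix E: Proof of Proposition 5

Both reductions enforce linear equations by projecting the targets onto the solution space $E$, as in [17]. The orthogonal projection $\Pi_E$ is rational and computable in polynomial time. In satisfiable instances no target is zero, so an instance that produces a zero target can be rejected at once.

**Part 1.** Positive 1-in-3 SAT is NP-complete [20]. Give each variable a coordinate and add a coordinate $z_0$, for $N$ coordinates in total. Let $E$ be defined by $z_0+z_a+z_b+z_c=0$ for every clause $\{a,b,c\}$. The formula is satisfiable if and only if $E$ contains a vector of signs. Take the $N$ targets $\Pi_Ee_j$. The line through a sign vector in $E$ has value $1/N$.

Conversely, let $P=uu^T$, $z=\sqrt N\,\Pi_Eu$ and $y_j=z_j^2$, so that $\sum_jy_j\le N$. If all $y_j\in[0.6,1.5]$, each $z_j$ is at distance less than $1/4$ from its sign. The signs then satisfy all the equations. So in an unsatisfiable instance some $y_j$ lies outside this interval, and
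$$\sum_j\log y_j\le\sum_j(\log y_j-y_j+1)\le-0.09.$$
Thus $W_\alpha(P)\le W_1(P)\le e^{-0.09/N}/N$, and $\epsilon=0.01/N$ distinguishes the two cases.

**Part 2.** Put $k=s+1$ and $p=\alpha-1$, so that $k\le2p$.

A Label Cover instance is a left-regular bipartite graph with a map $\phi_e:[R]\to[R]$ on each edge. A labeling satisfies $e=(v,w)$ if $\phi_e$ maps the label of $v$ to the label of $w$. For every $\xi>0$ there is a constant $R$ for which it is NP-hard to distinguish instances where all edges can be satisfied from instances where at most a fraction $\xi$ can [21]. We take $\xi=1/(4k)$, and may assume $R\ge k$.

*Construction.* Let $N$ be the number of left vertices. A vector $z\in\mathbb R^{NR}$ has one block $z_v\in\mathbb R^R$ for each of them. View $\phi_e$ as the linear map $e_a\mapsto e_{\phi_e(a)}$, whose norm is at most $\sqrt R$. Let $E$ be defined by $\phi_ez_v=\phi_{e'}z_{v'}$ for all pairs of edges $e=(v,w)$ and $e'=(v',w)$. With $T=32R^2+1$ and a small rational constant $\zeta>0$, let
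$$\Gamma=\{x\in(\zeta\mathbb Z)^R:\ 1\le|x_a|\le T\text{ for all }a\}.$$
For each $v$ and each $x\in\Gamma$, create a target by placing $x$ in block $v$ and applying $\Pi_E$.

*Satisfiable instances.* Let $z_v$ be the basis vector of the label of $v$. Then $z\in E$, and the line through $z$ gives every target energy at least $1/N$.

*Instances of value at most $\xi$.* Let $P=UU^T\in\mathcal P_k$. Let $U_v\in\mathbb R^{R\times k}$ be block $v$ of $\Pi_EU$, let $S_v$ be its column space, and let $\Pi_v$ project onto $S_v$. The target $(v,x)$ has energy
$$\|U_v^Tx\|^2\le\|U_v\|_F^2\,\|\Pi_vx\|^2.$$

Call $v$ *decodable* if some basis vector $e_a$ is within distance $1/(2\sqrt R)$ of $S_v$, and give $v$ such a label $a$. For a right vertex $w$, the space $S_w=\phi_eS_v$ does not depend on the edge $e=(v,w)$. It has dimension at most $k$, so at most $2k$ basis vectors are within distance $1/2$ of it. Label $w$ by a random one of these, if any exist. Each edge at a decodable vertex is then satisfied with probability at least $1/(2k)$. Hence at most half of the left vertices are decodable. Since $\sum_v\|U_v\|_F^2\le k$, at least $N/4$ vertices are not decodable and also satisfy $\|U_v\|_F^2\le4k/N$.

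Fix such a vertex. Every coordinate of a standard Gaussian vector in $S_v^\perp$ has standard deviation at least $1/(2\sqrt R)$. By a union bound and Markov's inequality, with probability at least $1/2$ all its coordinates have absolute value between $1/(8R^{3/2})$ and $2\sqrt R$. Scaling gives $x^0\in S_v^\perp$ with $2\le|x^0_a|\le T-1$ for all $a$.

Assume $\omega:=\zeta\sqrt R/2\le1/2$. For $\|y\|\le1/2$, the grid point nearest to $x^0+y$ lies in $\Gamma$ and is within distance $\omega$ of it. Grid cells have volume $\zeta^R$, and $|\Gamma|\le(2T/\zeta)^R$. Therefore
$$\frac1{|\Gamma|}\sum_{x\in\Gamma}\|\Pi_vx\|^{-2p}\ge(2T)^{-R}\int_{\|y\|\le1/2}\big(\|\Pi_vy\|+\omega\big)^{-2p}dy\ge(2T)^{-R}\,\mathcal I(\omega).$$
Here $\mathcal I(\omega)$ is the same integral with $\Pi_v$ replaced by the projection onto the first $k$ coordinates. The last step uses $\dim S_v\le k$ and rotation invariance. Averaging over the vertices gives
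$$W_\alpha(P)^{-p}\ge\frac14\Big(\frac N{4k}\Big)^p(2T)^{-R}\,\mathcal I(\omega).$$
Since $2p\ge k$, monotone convergence gives $\mathcal I(\omega)\to\infty$ as $\omega\to0$. So a constant $\zeta$, depending only on $\alpha$, $s$ and $c$, ensures $W_\alpha(P)\le c/(2N)$ for every $P\in\mathcal P_k$. This distinguishes the two cases. ∎
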